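\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rms}{rms}
\newcommand{\KL}{d_{\mathbf{KL}}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{Global Convergence of the Proximal Gromov-Wasserstein Solver\\
for Subgraph Alignment in Dense Chung-Lu Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gromov-Wasserstein (GW) distance is widely used to align graphs, but the problem is non-convex and the usual guarantees for its solvers concern only critical points. We analyze the whole trajectory of the standard Bregman proximal solver on a planted model with noise and outliers. The solver has hard marginal constraints, starts from the product plan, and uses any fixed step size at most one. The input is a pair of dense Chung-Lu graphs on $\Theta(n)$ nodes, whose node weights have a positive continuous density on an interval. The graphs share an arbitrarily small constant fraction of their nodes, the shared edges have an arbitrarily small constant correlation, and the other nodes are outliers drawn from the same model. We prove that, with high probability, there is a sharp transition at an explicit iteration count of order $n^{2/3}$. Before it, the plan puts almost no mass on the true pairs. At the transition, thresholding the plan identifies the shared nodes and their correspondence exactly. After it, every iterate is within $O(\sqrt{\log n/n})$ of the global minimum and of the largest possible mass on the true pairs.
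\end{abstract}

\section{Introduction}

The Gromov-Wasserstein (GW) distance \cite{memoli} compares two graphs through a transport plan between their nodes, and in graph alignment this plan is the object of interest. Computing it is NP-hard \cite{soh}. Practitioners start from the product plan and repeat a multiplicative gradient step followed by Sinkhorn scaling \cite{peyre,xu}.

Kong, Li, Tang and So \cite{kong} studied such methods for subgraph alignment, where the nodes present in only one graph act as outliers. They relaxed the marginal constraints, bounded the value of the resulting robust model, and analyzed the convergence of a Bregman proximal method, BPALM, to critical points. They asked whether the transport plan itself can be recovered. A guarantee about critical points cannot answer this. One has to know where the solver goes from its default starting point.

Existing results leave this open even with hard marginals. Convergence theorems for GW solvers give stationarity, or global optimality under additional structure such as convexity induced by strong regularization \cite{xu,bapg,rioux,liang,marks}. The minimax theory of robust GW concerns the value and not the plan \cite{gong}. In random graph matching, the \emph{global} optimum of the non-convex relaxation is known to be correct \cite{lyzinski}. Guarantees for generic optimization methods, however, assume no noise \cite{simplex}, vanishing noise \cite{fan}, or a start that already overlaps with the truth \cite{ppm}. Constant noise is handled by specially designed algorithms \cite{otter,dingli}. For graphs that overlap only in part, information-theoretic limits are given in \cite{huang,shiu}. We know of no earlier theorem showing that a GW solver, started from the product plan, finds a planted alignment at constant noise.

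In this work, we prove such a theorem for dense graphs with heterogeneous degrees, and we allow a constant fraction of random outliers on both sides. We treat the Bregman proximal method of \cite{xu}, which is the balanced limit of BPALM. The solver first sorts the nodes by expected degree, so that the plan concentrates on a band that narrows with time. This raises the weight of the true pairs, which then reinforce each other through their correlated edges. The reinforcement explodes after order $n^{2/3}$ iterations. The information being amplified is akin to the degree profiles of \cite{dmwx,dfw}, whose guarantees require the correlation to tend to one. Here the solver extracts it without being designed to do so.

The main difficulty is that the same random edges are reused for polynomially many steps, while the signal in each gradient entry is only of order $n^{-2/3}$. We use a leave-out argument in the tradition of \cite{zhong,chen}. A direct bound on the distance between the two trajectories is too weak, so we expand their difference twice and use cancellation each time.

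\textbf{Our Contributions} \ For the dense Chung-Lu model of Definition~\ref{def:model} and the balanced solver \eqref{eq:update}, we prove the following.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item The solver recovers the planted correspondence for every constant correlation and every constant fraction of shared nodes, with no seeds or node features. All sufficiently late iterates are nearly globally optimal.
\item We find the number of iterations that it needs, including the leading constant. Before that time it stays on a plateau on which the usual stopping rule is met.
\item We develop two tools: an entrywise stability bound for Sinkhorn scaling near a narrow one-dimensional band, and a leave-out estimate that holds over polynomially many iterations.
\end{itemize}

\section{Problem Formulation}

This section defines the model and the solver and states the main theorem.

For a matrix $X$, we write $\|X\|_1$ and $\|X\|_\infty$ for the entrywise norms, $\|X\|_F$ for the Frobenius norm, and $\|X\|_{\rm op}$ for the operator norm. The product $\circ$ and the functions $\exp$ and $\log$ act entrywise, and $\KL$ is the Kullback-Leibler divergence. Positive constants $c,C$ depend only on the fixed parameters. We write $X\asymp Y$ if $cY\le X\le CY$, and $X\lesssim Y$ if $X\le(\log n)^CY$. A quantity is \emph{negligible} if it is smaller than every negative power of $n$. An event holds \emph{with overwhelming probability} if its failure probability is negligible.

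\subsection{Subgraph Alignment with Outliers}

\begin{definition}[Overlapping Chung-Lu graphs]\label{def:model}
Fix $\gamma,\varrho\in(0,1]$ and a positive continuous probability density $f$ on $[a,b]$, where $0<a<b<1$. Let $I$ and $J$ be node sets with $|I|=n$ and $|J|=m$. Their intersection $U$ has size $s$, where $\gamma n\le s\le m\le n$. Each node $i\in I\cup J$ receives an independent weight $x_i$ with density $f$.

Given the weights, the symmetric adjacency matrices $A$ on $I$ and $B$ on $J$ are generated independently over unordered pairs $\{i,p\}$, loops included. The entries $A_{ip}$ and $B_{ip}$, when defined, are Bernoulli with mean $x_ix_p$. If $i,p\in U$, they have correlation $\varrho$.
\end{definition}

The \emph{true pairs} are $(i,i)$ for $i\in U$, and the nodes outside $U$ are outliers. For example, if $J\subset I$ and $\varrho=1$, then $B$ is an induced subgraph of $A$. The solver below commutes with relabeling either graph, so the common labels give it no information.

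Let $\Pi$ be the set of nonnegative $I\times J$ matrices with row sums $1/n$ and column sums $1/m$. The mass of a plan on the true pairs is $\tr\pi=\sum_{i\in U}\pi_{ii}\le s/n$. The GW objective on $\Pi$ is
\[
\mathcal E(\pi)=\sum_{i,p,j,q}(A_{ip}-B_{jq})^2\pi_{ij}\pi_{pq}
=\mathrm{const}-2\Phi(\pi),\qquad \Phi(\pi)=\langle\pi,A\pi B\rangle .
\]
The Bregman proximal solver with step size $t$ is
\begin{equation}\label{eq:update}
\pi^0_{ij}=\frac1{nm},\qquad
\pi^{k+1}=\mathop{\arg\min}_{\pi\in\Pi}
\Big\{-2\langle A\pi^kB,\pi\rangle+\frac1t\KL(\pi,\pi^k)\Big\}.
\end{equation}
This is the plan update of BPALM \cite{kong} with radii $\rho_1=\rho_2=0$ and penalties $\tau_1=\tau_2=\infty$. The subproblems are solved exactly.

\subsection{Recovery Guarantees}

The transition time comes from the equation
\begin{equation}\label{eq:ode}
\partial_\theta h(\theta,z)=\int_a^b zz'(1-zz')\,e^{h(\theta,z')}\,dz',
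\qquad h(0,\cdot)=0 .
\end{equation}
This is an ordinary differential equation in the span of $z$ and $z^2$. Its kernel is bounded above and below by positive constants, so the solution blows up at a time $\theta_*\in(0,\infty)$ that depends only on $a$ and $b$. Put
\[
\sigma^2=\mathbb E x_i^2,\qquad g_0=\int_{\mathbb R}e^{-z^2/2}dz,\qquad
k_*=\frac1{2t}\Big(\frac{3g_0\theta_*}{2\varrho\sigma}\cdot\frac{nm}{s}\Big)^{2/3},
\qquad \eta_n=\sqrt{\frac{\log n}{n}} .
\]

\begin{theorem}\label{thm:main}
In the model of Definition~\ref{def:model}, fix $t\in(0,1]$ and $\kappa\in(0,1)$. With probability tending to one as $n\to\infty$, the iterates \eqref{eq:update} satisfy the following.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*]
\item \textnormal{(Plateau)} For all $k\le(1-\kappa)k_*$, we have $\tr\pi^k\le Cn^{-2/3}$ and $\mathcal E(\pi^k)\ge\min_\Pi\mathcal E+c$.
\item \textnormal{(Exact recovery)} Let $\hat k$ be the first $k$ with $\|\pi^k\|_\infty>n^{-6/5}$. Then $|\hat k-k_*|\le\kappa k_*$, and
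\[
\{(i,j):\pi^{\hat k}_{ij}>n^{-5/3}\log n\}=\{(i,i):i\in U\}.
\]
\item \textnormal{(Global convergence)} For all $k\ge(1+\kappa)k_*$,
\[
\tr\pi^k\ge \frac sn-C\eta_n,\qquad
\mathcal E(\pi^k)\le\min_\Pi\mathcal E+C\eta_n .
\]
\item If there are no outliers, that is, $I=J$, then $\pi^k\to\mathrm{Id}/n$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

The rule in (ii) needs no knowledge of $f$, $\varrho$ or $s$. Part (iii) says that almost every shared node of $A$ sends almost all of its mass to its true partner, even though the marginal constraints force the outliers to be transported as well.

\begin{remark}\label{rem:stop}
Inequality \eqref{eq:ascent} below gives $\sum_k\|\pi^{k+1}-\pi^k\|_1^2\le2$. So the rule that stops when $\|\pi^{k+1}-\pi^k\|_1\le\mathrm{tol}$ fires within $2/\mathrm{tol}^2+1$ iterations. If $\mathrm{tol}\gg n^{-1/3}$, it fires on the plateau. In this model, the balanced solver can therefore appear to be trapped although it would succeed if it were left running.
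\end{remark}

\section{Convergence Analysis}

\subsection{Problem Setup}

Let $x\in\mathbb R^I$ and $y\in\mathbb R^J$ be the two weight vectors, and set
\[
Z=A-xx^\top,\qquad Z'=B-yy^\top,\qquad d_{ij}=|x_i-x_j|,\qquad
\Gamma(z,z')=\varrho zz'(1-zz').
\]
The covariance kernel $\Gamma$ takes values in $[\Gamma_0,1]$ for a constant $\Gamma_0>0$. We also write $\Gamma$ for the matrix $(\Gamma(x_i,x_p))_{i,p\in U}$. For $v\in\mathbb R^U$, let $\diag(v)$ be the $I\times J$ matrix that carries $v$ on the true pairs. For an $I\times J$ matrix $X$, let $X^\off$ be $X$ with the true pairs set to zero, and put $\rms(X)=(n^{-1}\sum_{i\in U}X_{ii}^2)^{1/2}$.

The history of the solver is summarized by
\begin{gather*}
T_k=2tk,\qquad P^k=2t\sum_{l<k}\pi^l,\qquad M_k=x^\top P^ky,\qquad
\xi^k=ZP^ky,\qquad \zeta^k=Z'(P^k)^\top x,\\
w^k=(P^k_{ii})_{i\in U},\qquad W_k=\tr P^k,\qquad
h_k(z)=\sum_{i\in U}\Gamma(z,x_i)w^k_i .
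\end{gather*}
Note that $a^2T_k\le M_k\le T_k$ and $\Gamma_0W_k\le h_k\le W_k$. By the optimality conditions of \eqref{eq:update}, $\pi^k$ is the unique plan obtained by rescaling the rows and columns of $\exp(AP^kB)$. Equivalently,
\begin{equation}\label{eq:var}
\pi^k=\mathop{\arg\max}_{\pi\in\Pi}\{\langle\pi,AP^kB\rangle-\KL(\pi,\pi^0)\}.
\end{equation}
Up to terms that depend only on $i$ or only on $j$, the entry $(AP^kB)_{ij}$ equals
\begin{equation}\label{eq:exponent}
-\tfrac12M_kd_{ij}^2+(\xi^k_i-\zeta^k_j)(x_j-x_i)+(ZP^kZ')_{ij}.
\end{equation}

This formula explains the exponent $2/3$. The first term creates a band of width $T_k^{-1/2}$, in which the true pairs have mass about $\sqrt{T_k}/n$. The last term should then be close to $h_k(x_i)$ on a true pair, and $h_k$ reaches order one when $T_k^{3/2}\asymp n$. The rest of this section shows that everything else stays small.

\subsection{Sinkhorn Scaling near a Band}

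Let $\bar k=\lceil2k_*\rceil$ and $V_k=\lceil\sqrt{1+T_k}\,\rceil$. For $k\le\bar k$, we have $T_k\le Cn^{2/3}$ and $V_k\le Cn^{1/3}$. The \emph{band} is
\[
\cB_k=\{(i,j)\in I\times J:\ i\ne j,\ V_kd_{ij}\le\log n\}.
\]
For $M\ge0$, there is a positive continuous function $\varphi_M$ such that
\[
\mathsf k_M(z,z')=\varphi_M(z)\varphi_M(z')e^{-M(z-z')^2/2}
\quad\text{satisfies}\quad\int\mathsf k_M(z,z')f(z')\,dz'=1\quad\text{for all }z.
\]
It is the solution of the Schr\"odinger system with two equal marginals, which is symmetric by uniqueness \cite{nutz}.

\begin{lemma}\label{lem:kernel}
We have $\varphi_M^2\asymp\sqrt{1+M}$ uniformly. Moreover, $g_0f\varphi_M^2/\sqrt M\to1$ in $L^1[a,b]$ as $M\to\infty$.
\end{lemma}

A \emph{reference kernel at time $k$} is a matrix $K_{ij}=\mathsf k_M(x_i,x_j)/(nm)$, where the parameter $M$ is a nonnegative multiple of $1/n$ in $[a^2T_k-1,T_k+1]$. Given such a kernel, put
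\[
\|X\|_{(k)}^2=\sum_{(i,j)\in\cB_k}K_{ij}X_{ij}^2 .
\]
Set $\eps=n^{-1/7}$. For $n^{-1/6}\log^2n\le\eps'\le\eps$, call a matrix $E$ \emph{$\eps'$-small} if
\[
|E_{ij}|\le\eps'(1+V_kd_{ij})^2\quad(i\ne j),\qquad
K_{ii}e^{E_{ii}}\le\eps'/n\quad(i\in U).
\]
Let $G[E]$ be the unique matrix of the form $(u_i+v_j)$ such that $\pi[E]=K\circ\exp(E+G[E])$ lies in $\Pi$.

\begin{proposition}\label{prop:scale}
With probability tending to one over the weights, the following hold for every $k\le\bar k$ and every reference kernel at time $k$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item If $E$ is $\eps'$-small, then $|G[E]_{ij}|\le C\eps'(1+V_kd_{ij})$ for all $i,j$.
\item If $E$ and $\tilde E$ are $\eps$-small, then $G=G[E]-G[\tilde E]$ satisfies
\[
\|G\|_{(k)}+\rms(G)\le C\Big(\|E-\tilde E\|_{(k)}
+n\max_{i\in U}(\pi[E]_{ii}+\pi[\tilde E]_{ii})+\frac1n\Big).
\]
\end{enumerate}
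\end{proposition}

\subsection{Control of the Trajectory}

Let $r_k=(V_k/n)\exp(\max_{[a,b]}h_k)$. This sequence is nondecreasing. It tracks the largest share of a row that a true pair carries.

\begin{definition}
Put $N^k=ZP^kZ'-\diag(\Gamma w^k)$. Iterate $k$ is \emph{regular} if
\[
r_k\le n^{-1/6},\qquad
\|N^k\|_\infty+\frac{\|\xi^k\|_\infty+\|\zeta^k\|_\infty}{V_k}\le\frac\eps2 .
\]
With $\Lambda=n^{1/100}$, iterate $k$ is \emph{quiet} if
\[
\|Z(\pi^k)^\off Z'\|_\infty\le\Lambda(n^{-5/6}+n^{-1/6}r_k),\qquad
\|Z\pi^ky\|_\infty+\|Z'(\pi^k)^\top x\|_\infty\le\frac{\Lambda n^{-1/6}}{V_k}.
\]
\end{definition}

In the next two statements, the weights are fixed in the event of Lemma~\ref{lem:weights}. The event $\mathcal N$, defined in Lemma~\ref{lem:noise}, has overwhelming probability and does not involve the solver.

\begin{proposition}\label{prop:regular}
On $\mathcal N$, let $k\le\min(\bar k,\hat k)$. If all iterates $l<k$ are regular and quiet, then iterate $k$ is regular.
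\end{proposition}

\begin{proposition}\label{prop:quiet}
Uniformly in $k\le\bar k$, the following event has negligible probability: $\mathcal N$ holds, the iterates $0,\dots,k$ are regular, and iterate $k$ is not quiet.
\end{proposition}

By a union bound and induction, with probability tending to one,
\begin{equation}\label{eq:allregular}
\text{every iterate }k\le\min(\bar k,\hat k)\text{ is regular.}
\end{equation}
On this range $h_k$ follows \eqref{eq:ode}, which gives parts (i) and (ii) of Theorem~\ref{thm:main}. At time $\hat k$, the true pairs improve the objective by more than random fluctuations can for any plan. Monotonicity of the objective then prevents their mass from being lost, and \eqref{eq:var} gives parts (iii) and (iv). The appendix contains the details.

\section{Conclusion}

On dense Chung-Lu graphs, the plain proximal GW solver recovers a planted alignment despite constant noise and a constant fraction of random outliers. It does so abruptly, after $(1+o(1))k_*$ iterations. This answers the plan recovery question of \cite{kong} for one random model and for the balanced limit of their method. The case of finite marginal penalties remains open. The proof also does not cover sparse graphs, graphs with equal expected degrees, or outliers whose weights follow a different law.

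\appendix

\section{Organization of the Appendix}
\begin{itemize}
\item Section~\ref{app:scale} proves Lemma~\ref{lem:kernel} and Proposition~\ref{prop:scale}.
\item Section~\ref{app:traj} proves Propositions~\ref{prop:regular} and~\ref{prop:quiet}.
\item Section~\ref{app:main} proves Theorem~\ref{thm:main}.
\end{itemize}

\section{Proof Details of Sinkhorn Scaling}\label{app:scale}

\subsection{Proof of Lemma~\ref{lem:kernel}}
\begin{proof}
Cut $[a,b]$ into $V=\lceil\sqrt{1+M}\,\rceil$ equal intervals $Q$. For $z\in Q$, the defining equation gives $\varphi_M(z)\int_Q\varphi_M\le C$. Integrating over $Q$ yields $\int_Q\varphi_M\le CV^{-1/2}$. Insert this into the defining equation and sum the Gaussian factors over the intervals. We get $1/\varphi_M\le CV^{-1/2}$. The first inequality now gives $\varphi_M\le CV^{1/2}$.

For the limit, let $M\ge1$ and $\bar\varphi^2=\sqrt M/(g_0f)$, and define $\bar{\mathsf k}$ as $\mathsf k_M$ with $\bar\varphi$ in place of $\varphi_M$. The function $\lambda=\log(\varphi_M/\bar\varphi)$ is uniformly bounded. Take all integrals against $f$. The marginal $\bar p(z)=\int\bar{\mathsf k}(z,\cdot)$ satisfies $\bar p\asymp1$ and tends to $1$ on $(a,b)$. With $L(z,z')=\lambda(z)+\lambda(z')$,
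\[
2\int(1-\bar p)\lambda=\iint\bar{\mathsf k}\,(e^L-1)L
\ge c\iint\bar{\mathsf k}\,L^2\ge2c\int\bar p\lambda^2 .
\]
The last step uses that the Gaussian kernel is positive semidefinite. The left side tends to zero, so $\lambda\to0$ in $L^2$.
\end{proof}

\subsection{Typical Weights}

Fix $k\le\bar k$ and write $V=V_k$. Cut $[a,b]$ into $V$ equal \emph{cells}. Regard rows and columns as the nodes of a bipartite graph on the disjoint union $I\sqcup J$, and place each node in the cell of its weight.

For a function $\psi$ on these nodes, let $(\nabla\psi)_{ij}$ be its value at row $i$ minus its value at column $j$. For a matrix $X$, let $\dv X$ equal the row sum at a row and minus the column sum at a column. Then $\dv X$ sums to zero, and $\langle X,\nabla\psi\rangle=\langle\dv X,\psi\rangle$. For a function $u$ on the nodes with sum zero, put
\[
\|u\|_*=\max\Big\{n\|u\|_\infty,\
V\max_\alpha\Big|\sum_{\text{nodes in cells }1,\dots,\alpha}u\Big|\Big\}.
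\]

\begin{lemma}\label{lem:weights}
With probability tending to one, the following hold for all $k\le\bar k$ and all reference kernels $K$ at time $k$.
\begin{enumerate}[label=\textnormal{(W\arabic*)},leftmargin=*]
\item Every cell contains $\asymp n/V$ weights from each of $I$, $J$ and $U$.
\item The empirical distribution functions of the weights in $I$, $J$ and $U$ are uniformly within $\eta_n$ of that of $f$.
\item $\|\dv(\pi^0-K)\|_*\le n^{-1/6}\log^2n$.
\item Uniformly over parameters $M\ge\log n$, we have $s^{-1}\sum_{i\in U}|g_0f(x_i)\varphi_M(x_i)^2/\sqrt M-1|=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are polynomially many choices of $k$ and $M$. Chernoff's bound gives (W1), and the Dvoretzky-Kiefer-Wolfowitz inequality gives (W2). Lemma~\ref{lem:kernel} and Hoeffding's inequality give (W4).

For (W3), condition on $x_i$. The variables $\mathsf k_M(x_i,x_j)$ with $j\ne i$ are independent, have mean one, and lie in $[0,CV]$. By Bernstein's inequality, the marginals of $K$ have relative error $O(\sqrt{V/n}\log n)$ with overwhelming probability.

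The partial sum of $\dv\pi^0$ up to a cell boundary $z$ is $O(\eta_n)$. That of $\dv K$ is
\[
\frac1{nm}\sum_{i\ne j}\mathsf k_M(x_i,x_j)\big(\mathbf 1\{x_i\le z\}-\mathbf 1\{x_j\le z\}\big).
\]
Each summand has mean zero, variance $O(1)$, and size $O(V)$. Split the pairs into $O(n)$ families of node-disjoint pairs and apply Bernstein's inequality to each family. The display is then $O(n^{-1/2}\log n)$ with overwhelming probability. Since $V\le Cn^{1/3}$, (W3) follows.
\end{proof}

From now on the weights are fixed and satisfy (W1)--(W4). Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:K}
K_{ij}\le CVn^{-2}e^{-cV^2d_{ij}^2},\qquad
K_{ij}\ge cVn^{-2}\ \text{ for $i,j$ in equal or adjacent cells}.
\end{equation}
In particular, for $\nu\in\{0,2,4\}$, the sum of $K_{ij}d_{ij}^\nu$ over any row or column is at most $C/(nV^\nu)$.

\subsection{Proof of Proposition~\ref{prop:scale}}

We first treat the linearized problem. The proof is an energy estimate with exponential weights, a standard device for elliptic equations on a strip.

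\begin{lemma}\label{lem:linear}
If $\dv(K\circ\nabla\psi)=u$, then $|(\nabla\psi)_{ij}|\le C\|u\|_*(1+Vd_{ij})$.
\end{lemma}

\begin{proof}
Let $\bar\psi_\alpha$ be the mean of $\psi$ on cell $\alpha$. Put $j_\alpha=\bar\psi_{\alpha+1}-\bar\psi_\alpha$, with $j_V=0$. Let $e_\alpha^2$ be $j_\alpha^2$ plus the variance of $\psi$ on cell $\alpha$. By (W1) and \eqref{eq:K}, the pairs inside cells $\alpha$ and $\alpha+1$ contribute at least $ce_\alpha^2/V$ to $\sum K_{ij}(\nabla\psi)_{ij}^2$.

Fix a cell $\alpha_0$ and a small constant $\lambda>0$, and put $\omega_\alpha=e^{-\lambda|\alpha-\alpha_0|}$. On cell $\alpha$, define
\[
\chi=\omega_\alpha(\psi-\bar\psi_\alpha)+\sum_{\beta<\alpha}\omega_\beta j_\beta .
\]
Suppose that row $i$ lies in cell $\alpha$ and column $q$ in cell $\alpha'$, and let $\ell=|\alpha-\alpha'|$. Put
\[
S_{iq}=|\psi(i)-\bar\psi_\alpha|+|\psi(q)-\bar\psi_{\alpha'}|
+\sum_{\min(\alpha,\alpha')\le\beta<\max(\alpha,\alpha')}|j_\beta| .
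\]
Then
\[
|(\nabla\psi)_{iq}|\le S_{iq},\qquad
|(\nabla\chi)_{iq}-\omega_\alpha(\nabla\psi)_{iq}|\le(e^{\lambda\ell}-1)\omega_\alpha S_{iq}.
\]
The sum of $K_{iq}S_{iq}^2$ over these two cells is at most $CV^{-1}e^{-c\ell^2}\sum e_\beta^2$, where $\beta$ runs from $\alpha$ to $\alpha'$ inclusive. Summing over $\alpha$ and $\alpha'$ gives
\[
\langle u,\chi\rangle=\langle K\circ\nabla\psi,\nabla\chi\rangle
\ge\frac{c-C\lambda}V\sum_\alpha\omega_\alpha e_\alpha^2 .
\]
The definitions of $\chi$ and $\|u\|_*$ give $\langle u,\chi\rangle\le C\|u\|_*V^{-1}\sum_\alpha\omega_\alpha e_\alpha$. Choose $\lambda$ with $C\lambda\le c/2$. Since $\sum_\alpha\omega_\alpha\le C$, the Cauchy-Schwarz inequality yields $e_{\alpha_0}\le C\|u\|_*$. This holds for every $\alpha_0$.

Finally, the equation at a node says that the value of $\psi$ there is the $K$-weighted mean over its neighbors, up to $O(\|u\|_*)$. By \eqref{eq:K} and the bound on the $e_\alpha$, we get $|\psi-\bar\psi_\alpha|\le C\|u\|_*$ on cell $\alpha$. The claim follows from $|(\nabla\psi)_{iq}|\le S_{iq}$.
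\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
(a) A gradient $G=\nabla\psi$ equals $G[E]$ if and only if
\[
\dv(K\circ G)=\dv(\pi^0-K)-\dv X(G),\qquad
X(G)=K\circ\big(\exp(E+G)-1-G\big).
\]
Consider the compact convex set of gradients with $|G_{ij}|\le C_1\eps'(1+Vd_{ij})$. For $G$ in this set and large $n$,
\[
|X(G)_{ij}|\le C(\eps'+C_1^2\eps'^2)Vn^{-2}e^{-cV^2d_{ij}^2}\quad(i\ne j),
\qquad|X(G)_{ii}|\le C\eps'/n .
\]
A true pair does not cross a cell boundary. Hence, by (W3), the right side of the equation has $\|\cdot\|_*$-norm at most $C(\eps'+C_1^2\eps'^2)$, with $C$ independent of $C_1$. By Lemma~\ref{lem:linear}, solving the linear equation with this right side maps the set continuously into itself when $C_1$ is large. Brouwer's theorem gives a fixed point.

(b) Write $\pi=\pi[E]$ and $\tilde\pi=\pi[\tilde E]$. By (a), both are $(1+o(1))K$ on $\cB_k$, and both are negligible at the other pairs $i\ne j$. By the mean value theorem, $\pi-\tilde\pi=K'\circ(E-\tilde E+G)$ on $\cB_k$, with $K'\asymp K$. The marginals agree, so $\langle\pi-\tilde\pi,G\rangle=0$. Therefore
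\[
c\|G\|_{(k)}^2\le C\|E-\tilde E\|_{(k)}\|G\|_{(k)}
+n\max_i(\pi_{ii}+\tilde\pi_{ii})\rms(G)+n^{-2}.
\]
We also have $G_{ii}=G_{iq}-G_{pq}+G_{pi}$. Square this identity, average over distinct $p,q\ne i$ in the cell of $i$, and sum over $i$. This gives $\rms(G)\le C\|G\|_{(k)}$, and (b) follows.
\end{proof}

\section{Proof Details of the Trajectory Bounds}\label{app:traj}

\subsection{Typical Edges}

\begin{lemma}\label{lem:noise}
The event $\mathcal N$ that the following bounds hold has overwhelming probability.
\begin{enumerate}[label=\textnormal{(N\arabic*)},leftmargin=*]
\item The matrices $Z$, $Z'$ and $(Z_{ip}Z'_{ip}-\Gamma_{ip})_{i,p\in U}$ have operator norm at most $C\sqrt n$.
\item For every $l\le\bar k$ and every $X$ supported on $\cB_l$ and the true pairs, the restriction of $ZXZ'$ to $\cB_l$ has Frobenius norm $\lesssim nV_l^{-1/2}\|X\|_F$.
\item For every reference kernel $K$ and all $|\lambda_1|,|\lambda_2|\le\log^2n$, the vector $v_i=K_{ii}e^{\lambda_1x_i-\lambda_2x_i^2}$ satisfies $\|Z\diag(v)Z'-\diag(\Gamma v)\|_\infty\lesssim\sqrt n\|v\|_\infty$.
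\end{enumerate}
\end{lemma}

\begin{proof}
(N1) is the standard bound for symmetric matrices with independent, bounded, centered entries \cite{vershynin}.

In (N3), each entry is a sum of independent centered terms of size $O(\|v\|_\infty)$, apart from at most two terms. Apply Hoeffding's inequality on a grid of mesh $1/n$ for $(\lambda_1,\lambda_2)$. Rounding to the grid changes an entry by $O(\|v\|_\infty)$.

For (N2), let $\cB^+$ be $\cB_l$ together with the true pairs. We must bound the operator norm of the matrix $(Z_{ip}Z'_{jq})$ with rows $(i,j)\in\cB_l$ and columns $(p,q)\in\cB^+$. Since $i\ne j$, the equality $\{i,p\}=\{j,q\}$ forces $(p,q)=(j,i)$. These entries form a matrix of norm at most one.

We decouple the other entries. Color each unordered pair red or blue at random. Let $Y$ be the red part of $Z$, and $Y'$ the blue part of $Z'$. The remaining matrix is four times the average of $(Y_{ip}Y'_{jq})$ over colorings. For a fixed coloring, $Y$ and $Y'$ are independent, and $\|Y'\|_{\rm op}\le C\sqrt n$ with overwhelming probability.

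Condition on $Y'$ and extend the rows to $\cB^+$. Put $J_i=\{j:(i,j)\in\cB^+\}$. The matrix is $\sum_{i\le p}Y_{ip}H^{ip}$, where $H^{ip}$ is symmetric, has the block $Y'[J_i,J_p]$ in position $(i,p)$, and vanishes outside positions $(i,p)$ and $(p,i)$. The matrix $\Sigma=\sum(H^{ip})^2$ is block diagonal, with blocks $\sum_pY'[J_i,J_p]\,Y'[J_p,J_i]$. Each column index lies in $\lesssim n/V_l$ of the sets $J_p$. Hence
\[
\|\Sigma\|_{\rm op}\lesssim(n/V_l)\|Y'\|_{\rm op}^2\lesssim n^2/V_l .
\]
The matrix Hoeffding inequality \cite{tropp} bounds the probability that the norm exceeds $u$ by $2n^2\exp(-u^2/(8\|\Sigma\|_{\rm op}))$. This proves the bound for each fixed coloring. By Markov's inequality, with overwhelming probability only a negligible fraction of colorings violate it. For those we use the trivial bound $n^2$.
\end{proof}

Let $l\le k\le\bar k$. Since $\cB_k\subset\cB_l$, (N2) and \eqref{eq:K} give
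\begin{equation}\label{eq:op}
\|Z\diag(v)Z'\|_{(k)}\lesssim\|v\|_2,\qquad
\|ZXZ'\|_{(k)}\lesssim n^{-5/6}\|Y\|_{(l)} .
\end{equation}
The second bound applies whenever $X$ is supported on $\cB_l$ and $|X|\le CK\circ|Y|$ for the reference kernel $K$ at time $l$. Indeed, the three factors involved are $\sqrt{V_k}/n$, $n/\sqrt{V_l}$ and $\sqrt{V_l}/n$.

\subsection{Proof of Proposition~\ref{prop:regular}}

We first record what regularity implies. Let iterate $k$ be regular, and take any reference kernel at time $k$ with $|M-M_k|\le\eps$. By \eqref{eq:exponent}, $\pi^k=\pi[E^k]$ for the $\eps$-small matrix
\begin{equation}\label{eq:E}
E^k_{ij}=-\tfrac12(M_k-M)d_{ij}^2+(\xi^k_i-\zeta^k_j)(x_j-x_i)+(ZP^kZ')_{ij}.
\end{equation}
Proposition~\ref{prop:scale}(a) gives $\pi^k=(1+o(1))K$ on $\cB_k$, and
\begin{equation}\label{eq:shape}
\pi^k_{ij}\le CV_kn^{-2}e^{-cV_k^2d_{ij}^2}\quad(i\ne j),\qquad
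\pi^k_{ii}=(1+o(1))K_{ii}e^{h_k(x_i)} .
\end{equation}
The entries with $i\ne j$ outside $\cB_k$ are negligible. They are only ever multiplied by polynomially bounded quantities, so we omit them below.

If $r_k\le1$, then $W_k\le C\log n$, and so $h_k$ has Lipschitz constant $O(\log n)$. For a regular iterate, (W2) and \eqref{eq:shape} therefore give
\begin{equation}\label{eq:r}
n\max_i\pi^k_{ii}\asymp r_k\lesssim\tr\pi^k .
\end{equation}
Consequently, if $r_k\le1$ and all iterates $l<k$ are regular, then
\begin{equation}\label{eq:w}
\sum_{l<k}r_l\lesssim W_k\lesssim1,\qquad
\|w^k\|_\infty\lesssim n^{-1},\qquad\|w^k\|_2\lesssim n^{-1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
The case $k=0$ is trivial. For $k\ge1$, we have $k-1<\hat k$, so \eqref{eq:r} gives $r_k\le Cr_{k-1}\le C'n^{-1/5}\le n^{-1/6}$. Sum the bounds in the definition of a quiet iterate, using \eqref{eq:w} and $\sum_{l'<l}V_{l'}^{-1}\le CV_l$. For all $l\le k$, we obtain
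\begin{equation}\label{eq:sum}
\|Z(P^l)^\off Z'\|_\infty+\frac{\|\xi^l\|_\infty+\|\zeta^l\|_\infty}{V_l}
\lesssim\Lambda n^{-1/6}.
\end{equation}

It remains to bound the contribution of the true pairs to $N^k$. Fix $l<k$, take a reference kernel with $|M-M_l|\le1/n$, and put $v_i=K_{ii}e^{h_l(x_i)}$. Then
\[
\log(\pi^l_{ii}/v_i)=N^l_{ii}+G[E^l]_{ii}=o(1).
\]
By \eqref{eq:sum}, \eqref{eq:w} and the third bound in (N1), $\rms(N^l)\lesssim\Lambda n^{-1/6}$. By \eqref{eq:sum}, \eqref{eq:w} and \eqref{eq:op}, $\|E^l\|_{(l)}\lesssim\Lambda n^{-1/6}$. Apply Proposition~\ref{prop:scale}(b) with $\tilde E=0$, and part (a) to the zero matrix with $\eps'=n^{-1/6}\log^2n$. Together they give $\rms(G[E^l])\lesssim\Lambda n^{-1/6}$. Hence
\[
\sum_{i\in U}|\pi^l_{ii}-v_i|\lesssim\Lambda n^{-1/6}r_l .
\]
Now apply (N3) to $v$, and the triangle inequality to the difference. The true pairs of $\pi^l$ contribute $\lesssim(n^{-1/2}+\Lambda n^{-1/6})r_l$ to each entry of $N^k$. By \eqref{eq:w} and \eqref{eq:sum}, $\|N^k\|_\infty\lesssim\Lambda n^{-1/6}$. Since $1/6-1/100>1/7$, iterate $k$ is regular.
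\end{proof}

\subsection{Proof of Proposition~\ref{prop:quiet}}

\begin{proof}
Fix $k$, a row $i\in I$ and a column $j\in J$. We allow $i=j$. Let $R=\{i,j\}$, and condition on all edges of both graphs that do not meet $R$.

Call a configuration of the remaining edges \emph{good} if $\mathcal N$ holds and the iterates $0,\dots,k$ are regular. If there is no good configuration, there is nothing to prove. Otherwise fix a good one that minimizes $r_k$, and mark all its quantities with a tilde. These quantities are deterministic under our conditioning. When the actual configuration is good, $\tilde r_k\le r_k$. Put
\[
\delta^l=\pi^l-\tilde\pi^l,\qquad\Delta^l=\log\pi^l-\log\tilde\pi^l,\qquad
D=n^{-1/2}+r_k\le2n^{-1/6}.
\]
At time $l$, use for both configurations the reference kernel whose parameter is nearest to $\tilde M_l$.

\medskip\noindent\textbf{Step 1: Stability.}
Assume that the actual configuration is good. We show by induction on $l\le k$ that
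\begin{equation}\label{eq:stab}
|M_l-\tilde M_l|\le\eps/2,\qquad
D_l:=\|E^l-\tilde E^l\|_{(l)}+r_k\lesssim D .
\end{equation}
The first bound makes $E^l$ and $\tilde E^l$ both $\eps$-small. Since $r_k\ge1/n$, Proposition~\ref{prop:scale} then gives $\|\Delta^l\|_{(l)}\le CD_l$. It also gives $\Delta^l=o(1)$ and $|\delta^l|\le CK\circ|\Delta^l|$ on $\cB_l$.

The marginals of $\delta^l$ vanish. So $x^\top\delta^ly=-\frac12\sum\delta^l_{pq}d_{pq}^2$ and $(\delta^ly)_p=\sum_q\delta^l_{pq}(x_q-x_p)$. By Cauchy-Schwarz,
\begin{equation}\label{eq:moments}
|x^\top\delta^ly|\le\frac{CD_l}{V_l^2},\qquad
\|\delta^ly\|_2+\|(\delta^l)^\top x\|_2\le\frac{CD_l}{V_l\sqrt n}.
\end{equation}

Suppose that \eqref{eq:stab} holds before time $l$. Then $|M_l-\tilde M_l|\le C\sum_{l'<l}D_{l'}V_{l'}^{-2}\lesssim D$, which proves the first bound at time $l$. Put $D^*=\max_{l'<l}D_{l'}$. The rows and columns in $R$ contribute $O(n^{-1/2})$ to $D_l$, because both matrices are $\eps$-small. At pairs with $p,q\notin R$, we bound the three terms of \eqref{eq:E} in turn.

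The quadratic term contributes at most
\[
CV_l^{-2}\sum_{l'<l}D_{l'}V_{l'}^{-2}\le C\sum_{l'<l}D_{l'}V_{l'}^{-4}.
\]

Next, $\xi^l_p-\tilde\xi^l_p=(Z(P^l-\tilde P^l)y)_p+O(T_l/n)$. By (N1) and \eqref{eq:moments}, the vector $Z(P^l-\tilde P^l)y$ has Euclidean norm at most $CV_lD^*$. The same holds for $\zeta$. So the linear term contributes at most $Cn^{-1/2}D^*+CV_l/n$.

For the last term, let $P^l_R$ be the part of $P^l$ in the rows and columns indexed by $R$. Let $\cC_l$ be the set of pairs in $\cB_l$ that avoid $R$, and let $\delta^l_\circ$ be the restriction of $\delta^l$ to $\cC_l$. The two configurations agree away from $R$. Hence, at pairs with $p,q\notin R$,
\begin{equation}\label{eq:split}
ZP^lZ'-\tilde Z\tilde P^l\tilde Z'
=Z\diag(v^l)Z'+S^l+2t\sum_{l'<l}Z\delta^{l'}_\circ Z',
\qquad S^l=ZP^l_RZ'-\tilde Z\tilde P^l_R\tilde Z',
\end{equation}
where $v^l$ is $w^l-\tilde w^l$ with the coordinates in $R$ set to zero. By \eqref{eq:op} and \eqref{eq:w}, the first term on the right has norm $\lesssim n^{-1/2}$. The third has norm $\lesssim T_ln^{-5/6}D^*\lesssim n^{-1/6}D^*$.

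By \eqref{eq:shape} and \eqref{eq:w}, each row and each column of $P^l$ or $\tilde P^l$ has Euclidean norm $\lesssim T_l\sqrt{V_l}\,n^{-3/2}+n^{-1}\lesssim n^{-2/3}$. If $X$ has a single nonzero row or column, then $\|ZXZ'\|_{(l)}\le C\|X\|_F$ by (N1). Thus $\|S^l\|_{(l)}\lesssim n^{-2/3}$.

Altogether,
\[
D_l\le(\log n)^CD+C\sum_{l'<l}V_{l'}^{-4}D_{l'}+o(1)\max_{l'<l}D_{l'} .
\]
Since $\sum_lV_l^{-4}\le C$, the discrete Gr\"onwall inequality gives \eqref{eq:stab}, with constants independent of $l$.

Let $\mathcal H$ be the space of matrices on $(I\setminus R)\times(J\setminus R)$ of the form
\[
u_p+u'_q+v_px_q+x_pv'_q+\sum_{p'\in U\setminus R}v''_{p'}Z_{pp'}Z'_{p'q}.
\]
It has dimension at most $5n$, and it is deterministic under our conditioning. By \eqref{eq:E} and \eqref{eq:split}, on $\cC_l$ we have
\begin{equation}\label{eq:Delta}
\Delta^l=H^l+S^l+2t\sum_{l'<l}Z\delta^{l'}_\circ Z',\qquad H^l\in\mathcal H .
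\end{equation}
On $\cC_l$, the last two terms have $\|\cdot\|_{(l)}$-norm $\lesssim n^{-1/6}D$, and so $H^l$ has norm $\lesssim D$.

\medskip\noindent\textbf{Step 2: Concentration.}
This step uses the randomness of the edges meeting $R$, and does not condition on goodness. For distinct $p,q\notin R$, put $F_{pq}=Z_{ip}Z'_{qj}$. For every deterministic $X$ supported on such pairs,
\begin{equation}\label{eq:chaos}
|\langle X,F\rangle|\lesssim\|X\|_F\quad\text{with overwhelming probability.}
\end{equation}
To see this, color the nodes red or blue at random. The sum is four times the average of its part with $p$ red and $q$ blue. For a fixed coloring, apply Hoeffding's inequality first in $q$ and then in $p$. Average over colorings as in Lemma~\ref{lem:noise}.

Define $\langle X,Y\rangle_l=\sum_{\cC_l}\tilde\pi^l_{pq}X_{pq}Y_{pq}$. Its norm $|\cdot|_l$ is equivalent to $\|\cdot\|_{(l)}$ on $\cC_l$. Let $Q_l$ be the orthogonal projection onto the restriction of $\mathcal H$ to $\cC_l$. Put
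\[
F'=Z(\mathbf 1_{\cC_k}\circ\tilde\pi^k\circ F)Z' .
\]
We claim that, with overwhelming probability, for all $l\le k$,
\begin{gather}
|\langle F,1\rangle_k|+\max_{p,q\notin R}|F'_{pq}|\lesssim n^{-5/6},\qquad
|Q_kF|_k\lesssim n^{-1/3},\qquad|Q_lF'|_l\lesssim n^{-7/6},\label{eq:c1}\\
|F'_{p'q'}|\lesssim n^{-1/2}\quad\text{if exactly one of $p',q'$ lies in }R.\label{eq:c2}
\end{gather}

The entries of $\tilde\pi^k$ on $\cC_k$ are at most $Cn^{-5/3}$. Hence $\|\mathbf 1_{\cC_k}\circ\tilde\pi^k\circ Y\|_F\le Cn^{-5/6}|Y|_k$. By \eqref{eq:chaos}, $|\langle F,Y\rangle_k|\lesssim n^{-5/6}|Y|_k$ for each deterministic $Y$.

Taking $Y$ with bounded entries proves the first bound in \eqref{eq:c1}. Taking $Y$ from an orthonormal basis of $\mathcal H$ proves the second, since the basis has at most $5n$ elements. For the third, let $|Y|_l=1$. Then
\[
\langle F',Y\rangle_l=\big\langle F,\,Z(\mathbf 1_{\cC_l}\circ\tilde\pi^l\circ Y)Z'\big\rangle_k .
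\]
On $\cC_k$, the second argument is deterministic. It has norm $\lesssim n^{-5/6}$, by \eqref{eq:op} for the tilde configuration. So each basis coefficient of $Q_lF'$ is $\lesssim n^{-5/3}$, and the third bound follows.

For \eqref{eq:c2}, suppose that $p'\in R$ and $q'\notin R$; the other case is symmetric. We have
\[
F'_{p'q'}=\sum_{(p,q)\in\cC_k}\tilde\pi^k_{pq}\,(Z_{p'p}Z_{ip})\,Z'_{qj}\,Z'_{qq'} .
\]
The last factor is deterministic. The factor $Z'_{qj}$ is centered and independent of the bracket, because $p\ne q$. So the mean is zero. Resampling the edges between one node and $R$ changes the sum by $O(1/n)$, and McDiarmid's inequality gives \eqref{eq:c2}. The same proof applies to $\tilde Z(\mathbf 1_{\cC_k}\circ\tilde\pi^k\circ F)\tilde Z'$.

\medskip\noindent\textbf{Step 3: Two expansions.}
Assume that the actual configuration is good and that the bounds of Step 2 hold. On $\cC_l$, we have $\delta^l=\tilde\pi^l\circ(\Delta^l+O((\Delta^l)^2))$. Test this against $F'$, using \eqref{eq:Delta} and \eqref{eq:c1}. For $l<k$,
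\begin{equation}\label{eq:second}
|\langle F',\delta^l_\circ\rangle|
\lesssim n^{-7/6}D+n^{-5/6}(n^{-1/6}D+D^2)\lesssim n^{-1}D .
\end{equation}

The matrices $P^k_R$ and $\tilde P^k_R$ have total mass $O(T_k/n)=O(n^{-1/3})$. Their entries in $R\times R$ are $\lesssim n^{-1}$. So \eqref{eq:c2} and its tilde version give $|\langle F,S^k\rangle_k|\lesssim n^{-5/6}$.

Now test $\delta^k$ against $F$. We have $\langle F,Z\delta^l_\circ Z'\rangle_k=\langle F',\delta^l_\circ\rangle$, so \eqref{eq:Delta}, \eqref{eq:c1} and \eqref{eq:second} yield
\[
|\langle F,\delta^k_\circ\rangle|
\lesssim D^2+n^{-1/3}D+n^{-5/6}+T_kn^{-1}D
\lesssim n^{-5/6}+n^{-1/6}r_k .
\]
The rows and columns in $R$ carry mass $O(1/n)$. Therefore
\[
|(Z(\pi^k)^\off Z')_{ij}|
\le|\langle F,1\rangle_k|+|\langle F,\delta^k_\circ\rangle|+O(1/n)
\lesssim n^{-5/6}+n^{-1/6}r_k .
\]

Finally, Hoeffding's inequality gives $|(Z\tilde\pi^ky)_i|\lesssim n^{-1/2}$ with overwhelming probability. By \eqref{eq:moments}, $|(Z\delta^ky)_i|\lesssim D/V_k$. Hence $|(Z\pi^ky)_i|\lesssim n^{-1/6}/V_k$, and the same holds for $(Z'(\pi^k)^\top x)_j$. The factor $\Lambda$ exceeds every fixed power of $\log n$. A union bound over $i$ and $j$ finishes the proof.
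\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Two Global Estimates}

\begin{lemma}\label{lem:uniform}
With overwhelming probability, for all $\pi,\pi'\in\Pi$,
\[
\Big|\langle\pi,A\pi'B\rangle-(x^\top\pi y)(x^\top\pi'y)
-\sum_{i,p\in U}\Gamma_{ip}\pi_{ii}\pi'_{pp}\Big|\le C\eta_n .
\]
\end{lemma}

\begin{proof}
The expression inside the absolute value is bilinear, so it suffices to consider vertices of $\Pi$. A vertex is determined by its support, which is a forest. There are thus $e^{O(n\log n)}$ pairs of vertices.

Fix such a pair. The only covariance terms that were not subtracted are $\Gamma_{ip}\pi_{ip}\pi'_{pi}$ with $i\ne p$, and they sum to $O(1/n)$. Changing the edges at one unordered pair changes the expression by $O(n^{-2})$. By McDiarmid's inequality, a deviation $u$ from the mean has probability at most $2e^{-cn^2u^2}$. Take $u=C\eta_n$ and apply a union bound.
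\end{proof}

The objective is also monotone. Let $\delta=\pi^{k+1}-\pi^k$. By \eqref{eq:update} and Pinsker's inequality,
\[
2t\langle\delta,A\pi^kB\rangle=\langle\delta,\log\pi^{k+1}-\log\pi^k\rangle\ge\|\delta\|_1^2 .
\]
Since $\delta$ sums to zero and $|A_{ip}B_{jq}-\frac12|\le\frac12$, we have $|\langle\delta,A\delta B\rangle|\le\frac12\|\delta\|_1^2$. For $t\le1$, it follows that
\begin{equation}\label{eq:ascent}
\Phi(\pi^{k+1})-\Phi(\pi^k)\ge\tfrac12\|\pi^{k+1}-\pi^k\|_1^2 .
\end{equation}
As $0\le\Phi\le1$, this also justifies Remark~\ref{rem:stop}.

Put $q_*=\frac12(\|x\|_2^2/n+\|y\|_2^2/m)=\sigma^2+o(1)$. Every plan satisfies
\begin{equation}\label{eq:q}
x^\top\pi y=q_*-\tfrac12\sum\pi_{ij}d_{ij}^2\le q_* .
\end{equation}
Let $\pi^*$ put mass $1/n$ on every true pair and couple the remaining marginals monotonically in the weights. The distribution functions of these remaining marginals differ by at most $2\eta_n$, by (W2). Hence $\sum\pi^*_{ij}d_{ij}\le2\eta_n$ and $x^\top\pi^*y\ge q_*-\eta_n$. Lemma~\ref{lem:uniform} now gives
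\begin{equation}\label{eq:max}
\max_\Pi\Phi=q_*^2+n^{-2}\sum_{i,p\in U}\Gamma_{ip}+O(\eta_n).
\end{equation}
We work on the event where \eqref{eq:allregular} and Lemma~\ref{lem:uniform} hold.

\subsection{Proof of Parts (i) and (ii)}

Put $\theta_k=2\varrho\sigma s\,T_k^{3/2}/(3g_0nm)$, so that $\theta_k=\theta_*(k/k_*)^{3/2}$. Fix $L>0$, and consider the iterates $k\le\bar k$ with $\max h_k\le L$. They form an initial segment. By \eqref{eq:allregular} and \eqref{eq:shape}, their entries are $O_L(n^{-5/3})$, so they all precede $\hat k$.

Those with $T_k\le n^{1/3}$ add $o(1)$ to $h_k$ in total. For the others, \eqref{eq:shape} and \eqref{eq:q} give $M_k=(\sigma^2+o(1))T_k$. The functions $h_k$ are uniformly Lipschitz on this segment. So \eqref{eq:shape}, (W2) and (W4) give, uniformly in $k$ and $z$,
\begin{align*}
h_{k+1}(z)-h_k(z)&=2t\sum_{i\in U}\Gamma(z,x_i)\pi^k_{ii}\\
&=(1+o(1))(\theta_{k+1}-\theta_k)\int_a^bzz'(1-zz')e^{h_k(z')}dz'.
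\end{align*}
This is an Euler scheme for \eqref{eq:ode} with vanishing mesh and vanishing relative error. For each fixed $\kappa'\in(0,1)$, choose $L$ larger than the solution of \eqref{eq:ode} up to time $\theta_*(1-\kappa')^{3/2}$. Gr\"onwall's inequality then gives
\begin{equation}\label{eq:euler}
\max_{k\le(1-\kappa')k_*}\|h_k-h(\theta_k,\cdot)\|_\infty=o(1).
\end{equation}
Take $\kappa'=\kappa$. We obtain $\hat k>(1-\kappa)k_*$, and $\tr\pi^k\le Cn^{-2/3}$ for $k\le(1-\kappa)k_*$. For these $k$, Lemma~\ref{lem:uniform} gives $\Phi(\pi^k)\le q_*^2+o(1)$. Comparison with \eqref{eq:max} proves (i).

For a regular iterate with $k\ge k_*/2$, \eqref{eq:shape} gives
\[
cn^{-2/3}e^{\Gamma_0W_k}\le W_{k+1}-W_k\le2 .
\]
So $e^{-\Gamma_0W_k}$ decreases by at least $cn^{-2/3}$ at each such step. The solution of \eqref{eq:ode} blows up at $\theta_*$. By \eqref{eq:euler}, for every fixed $L$ there is therefore $k_0\in[k_*/2,k_*]$ with $W_{k_0}\ge L$. After $k_0$, at most $Ce^{-\Gamma_0L}n^{2/3}$ consecutive iterates can be regular, where $C$ does not depend on $L$. For large $L$, \eqref{eq:allregular} forces $\hat k\le(1+\kappa)k_*$.

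Iterate $\hat k$ is regular, and $V_{\hat k}\asymp n^{1/3}$. Its entries off the true pairs are $O(n^{-5/3})$. The entry above $n^{-6/5}$ is thus a true pair, and so $\max h_{\hat k}\ge\frac7{15}\log n-C$. Since $\min h_{\hat k}\ge\Gamma_0\max h_{\hat k}$, every true pair has $\pi^{\hat k}_{ii}\ge n^{-5/3+c}$. This proves (ii).

\subsection{Proof of Parts (iii) and (iv)}

Apply (ii) with $\kappa/3$. By \eqref{eq:r}, $\tr\pi^{\hat k}\gtrsim n^{-1/5}$. By \eqref{eq:shape} and \eqref{eq:q}, $x^\top\pi^{\hat k}y\ge q_*-Cn^{-2/3}$. For every $k\ge\hat k$, Lemma~\ref{lem:uniform} and \eqref{eq:ascent} give
\[
q_*^2+(\tr\pi^k)^2+C\eta_n\ge\Phi(\pi^k)\ge\Phi(\pi^{\hat k})
\ge q_*^2+\Gamma_0(\tr\pi^{\hat k})^2-C\eta_n .
\]
Since $n^{-2/5}$ is polynomially larger than $\eta_n$, we get $\tr\pi^k\gtrsim n^{-1/5}$ for all $k\ge\hat k$.

Now compare $\pi^k$ with $\pi^*$ in \eqref{eq:var}. We have $0\le\KL(\pi,\pi^0)\le\log n$ on $\Pi$. Apply Lemma~\ref{lem:uniform} with $\pi'=P^k/T_k\in\Pi$. For $k\ge\hat k$,
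\begin{equation}\label{eq:final}
M_k(q_*-x^\top\pi^ky)+\sum_{i\in U}h_k(x_i)\Big(\frac1n-\pi^k_{ii}\Big)
\le\log n+C\eta_nT_k\le C'\eta_nT_k .
\end{equation}
All terms on the left are nonnegative. It follows that
\[
q_*-x^\top\pi^ky\le C\eta_n,\qquad\frac sn-\tr\pi^k\le C\eta_n\frac{T_k}{W_k}.
\]
For $k\ge(1+2\kappa/3)k_*$, we have $W_k\gtrsim n^{-1/5}T_k$, and hence $\tr\pi^k\ge\gamma/2$. For $k\ge(1+\kappa)k_*$, this in turn gives $W_k\ge cT_k$, and hence $\tr\pi^k\ge s/n-C\eta_n$. Lemma~\ref{lem:uniform} and \eqref{eq:max} then give $\Phi(\pi^k)\ge\max_\Pi\Phi-C\eta_n$. This proves (iii).

Finally, let $I=J$ and $k_1=\lceil(1+\kappa)k_*\rceil$. For $l\ge k_1$, part (iii) gives $\|\pi^l-\mathrm{Id}/n\|_1\le C\eta_n$, so $\|A\pi^lB-AB/n\|_\infty=o(1)$. By Hoeffding's inequality, with overwhelming probability,
\[
\|AB/n-q_*xx^\top-\diag(\Gamma\mathbf 1)/n\|_\infty=o(1).
\]
For any plan $\pi$, we have $\|\mathrm{Id}/n-\pi\|_1=2(1-\tr\pi)$. With \eqref{eq:q}, this yields
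\[
\langle\mathrm{Id}/n-\pi,A\pi^lB\rangle\ge\tfrac12\Gamma_0(1-\tr\pi)\qquad(l\ge k_1).
\]
For $l<k_1$, the left side is at least $-(1-\tr\pi)$. Comparing $\pi^k$ with $\mathrm{Id}/n$ in \eqref{eq:var} gives
\[
(1-\tr\pi^k)\big(\tfrac12\Gamma_0(T_k-T_{k_1})-T_{k_1}\big)\le\log n .
\]
Hence $\tr\pi^k\to1$ as $k\to\infty$, which proves (iv). \qed

\end{document}
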